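# THE GALE-KLEE-ROCKAFELLAR THEOREM AND ITS CONVERSE IN FRÉCHET SPACES: AUTOMATIC CONTINUITY BEYOND POLYHEDRAL POINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $C$ be the domain of a closed convex function in a Fréchet space, and let $x_0\in C$. We prove that all closed convex functions $f:C\to\mathbb R$ are continuous at $x_0$ exactly when $C-x_0$ agrees near the origin with a closed convex cone which, modulo its lineality space, is a continuous linear image of $\mathbb R_+^{\mathbb N}$. This condition reduces to polyhedrality, the criterion found by Ernst in Euclidean and Banach spaces, if and only if the space is normable. In every Fréchet space, polyhedrality of a lower cs-closed set at $x_0$ is equivalent to the upper semi-continuity at $x_0$ of all Borel convex functions on that set. Finally, every $F_\sigma$ convex subset of a Euclidean space carries a single convex function which is upper semi-continuous at the polyhedral points and nowhere else.

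2020 *Mathematics Subject Classification.* Primary 52A07; Secondary 52A41, 46A04, 46A55.

*Key words and phrases.* Automatic continuity, closed convex functions, Fréchet spaces, barrelled cones, polyhedral points, Gale-Klee-Rockafellar theorem.

## 1. INTRODUCTION

Whether a convex function must be continuous at a boundary point of its domain depends on the shape of the domain near that point. In finite dimension, the classical sufficient condition is due to Gale, Klee and Rockafellar ([6, Theorem 2]; see also [10, Theorem 10.2]).

**GKR Theorem.** *If a convex subset $C$ of a Euclidean space is polyhedral at $x_0$, then all convex functions $f:C\to\mathbb R$ are upper semi-continuous at $x_0$, and the closed ones are continuous there.*

Partial converses were obtained in [6] and by Howe [7]. Ernst then proved that the condition is necessary ([4, Theorem 2.4]).

**Ernst's First Theorem.** *If a convex subset $C$ of a Euclidean space is not polyhedral at $x_0\in C$, then some convex function on $C$ fails to be upper semi-continuous at $x_0$. If $C$ is an $F_\sigma$ set, this function may be chosen closed.*

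The strongest later result known to us is by the same author ([5]).

**Ernst's Second Theorem.** *Let $C$ be a closed convex set spanning a Banach space, and let $x_0$ be a boundary point of $C$. All lower semi-continuous convex functions $f:C\to\mathbb R$ are continuous at $x_0$ if and only if, near $x_0$, the set $C$ is an intersection of finitely many closed half-spaces.*

One might expect the same criterion in every Fréchet space. It is false there. We shall see that every lower semi-continuous convex function $f:\mathbb R_+^{\mathbb N}\to\mathbb R$ is continuous at $0$, although this cone has infinitely many facets through its apex. The same happens for the cone of those functions in $C^\infty[0,1]$ whose derivatives of all orders $k\ge0$ are non-negative at $0$.

This article shows that the first example accounts for all the others. Call a closed convex cone *$\omega$-polyhedral* if, modulo its lineality space, it is a continuous linear image of $\mathbb R_+^{\mathbb N}$. Our main result (Theorem 2.8, Section 2) is the following.

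**GKR Theorem and its Converse in Fréchet Spaces.** *Let $C$ be a convex subset of a Fréchet space $X$, and let $x_0\in C$.*

*i) Suppose that $C$ is the domain of some closed convex function. Then all closed convex functions $f:C\to\mathbb R$ are continuous at $x_0$ if and only if $C$ is $\omega$-polyhedral at $x_0$.*

*ii) Suppose that $C$ is lower cs-closed. Then all Borel convex functions $f:C\to\mathbb R$ are upper semi-continuous at $x_0$ if and only if $C$ is polyhedral at $x_0$. If $X$ is a Banach space, "Borel" may be replaced by "lower semi-continuous".*

Finite-dimensional convex sets, closed convex sets and domains of closed convex functions are all lower cs-closed. Both theorems of Ernst are therefore special cases, and the second one is extended to non-closed domains. The conditions in i) and ii) differ in every non-normable Fréchet space (Corollary 2.9). They agree again when imposed at all points of $C$ at once (Corollary 2.10).

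Section 3 strengthens the Euclidean theorem in its own setting. On an $F_\sigma$ convex set, one convex function can be made unbounded near all the non-polyhedral points simultaneously (Theorem 3.1).

Two of our tools come from [4]: Minkowski gauges as test functions, and sequences of linear forms which are eventually non-positive at each point of a cone. In [4] such sequences are obtained from Klee's theorem on plane projections. Here they are built from Choquet's lemma on slices and from chains of faces. The passage to non-closed sets uses the convex series form of the open mapping argument (Jameson [8]).

**1.1. Definitions and notation.** Throughout, $X$ is a real Fréchet space with dual $X^*$, and $\mathbb R^{\mathbb N}$ has the product topology. Cones are convex and contain their apex $0$, and $\operatorname{cone}A$ is the smallest cone containing $A$. For a cone $K$, we set
$$K^+=\{p\in X^*:p\ge0\text{ on }K\}.$$

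Let $K$ be a closed cone, $L=K\cap(-K)$ its lineality space, and $q:X\to X/L$ the quotient map. We call $K$ *polyhedral* if $q(K)$ is finitely generated. By the Minkowski-Weyl theorem, this means that $K$ is the intersection of a closed subspace with finitely many closed half-spaces. We call $K$ *$\omega$-polyhedral* if
$$q(K)=T(\mathbb R_+^{\mathbb N})\quad\text{for some continuous linear }T:\mathbb R^{\mathbb N}\to X/L .$$
A continuous seminorm on $\mathbb R^{\mathbb N}$ depends on finitely many coordinates only. Hence the two notions coincide in Banach spaces.

A convex set $C$ is *polyhedral* (resp. *$\omega$-polyhedral*) *at* $x_0\in C$ if
$$(C-x_0)\cap U=K\cap U$$
for some neighborhood $U$ of $0$ and some polyhedral (resp. $\omega$-polyhedral) cone $K$. In that case $K=\operatorname{cone}(C-x_0)$.

Continuity, semi-continuity and Borel measurability of $f:C\to\mathbb R$ refer to the relative topology of $C$. The function $f$ is *closed* if its epigraph is closed in $X\times\mathbb R$. In a Euclidean space, the domains of closed convex functions are the $F_\sigma$ convex sets ([4, Section 1.1 and proof of Proposition 2.1]).

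A set $A$ is *cs-closed* if it contains the sum of every convergent series $\sum\lambda_na_n$ with $a_n\in A$, $\lambda_n\ge0$ and $\sum\lambda_n=1$. Closed convex sets and finite-dimensional convex sets are cs-closed ([11, Section 1.2]). A subset of $X$ is *lower cs-closed* if it is a continuous linear image of a cs-closed subset of a Fréchet space (see [1]). The domain of a closed convex function is such a set, being a projection of the epigraph.

We shall often use two elementary facts. The first follows at once from the definition of a face.

**(F1)** A non-negative convex function on a face of $C$, extended by $0$ to the rest of $C$, is convex.

**(F2)** Let $K$ be a closed cone with lineality space $L$, and let $g_1,\dots,g_r\in K\setminus L$. Separating each $-g_i$ from $K$ and adding, we get $p\in K^+$ with $p(g_i)\ge1$ for all $i$. Thus
$$x=x'+\sum t_ig_i,\quad x'\in K,\quad t_i\ge0\quad\Longrightarrow\quad\sum t_i\le p(x).$$
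Suppose moreover that $K=L+\operatorname{cone}\{g_1,\dots,g_r\}$, and let $A$ be a neighborhood of $0$ in $L$. Then the convex hull of $A\cup\{g_1,\dots,g_r\}$ is a neighborhood of $0$ in $K$. Indeed, taking $x'\in L$ above, we have $\sum t_i\le\frac12$ and $2x'\in A$ once $x$ is close enough to $0$.

## 2. CONTINUITY OF CONVEX FUNCTIONS AT A GIVEN POINT OF THEIR DOMAIN

The core of the proof is Theorem 2.2, which describes the closed cones satisfying a one-sided uniform boundedness principle. We begin by relating this principle to continuity.

For a closed convex set $D$ containing $0$, the gauge
$$\mu_D(x)=\inf\{\gamma>0:x\in\gamma D\}\in[0,+\infty]$$
is sublinear and lower semi-continuous on $X$, and $D=\{\mu_D\le1\}$. We say that $D$ is a *barrel for* the cone $K$ if $\mu_D$ is finite on $K$. We call $K$ *barrelled* if every barrel for $K$ contains $K\cap U$ for some open neighborhood $U$ of $0$. The barrel then contains $\overline K\cap U$ as well.

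A sequence $(y_n)\subset X^*$ is *escaping* for $K$ if each $y_n$ takes a positive value on $K$, while for each $x\in K$ we have $y_n(x)\le0$ for all large $n$. These are the sequences of [4, Lemma 2.3].

**Proposition 2.1.** *Let $C\subset X$ be a convex set containing $0$, and let $K=\operatorname{cone}C$.*

*i) If $K$ is barrelled, then every lower semi-continuous convex $f:C\to\mathbb R$ is continuous at $0$.*

*ii) If $\mu_D|_C$ is upper semi-continuous at $0$ for every barrel $D$ for $K$, then $K$ is barrelled.*

*iii) Suppose that $C$ is the domain of a closed convex function, and that all closed convex functions on $C$ are continuous at $0$. Then $K$ is closed and barrelled, and it agrees with $C$ near $0$.*

*iv) A barrelled cone has no escaping sequence.*

*Proof of Proposition 2.1.* i) Let $\varepsilon>0$, and let $D$ be the closure of $S=\{x\in C:f(x)\le f(0)+\varepsilon\}$. By convexity of $f$, the set $D$ is a barrel for $K$. By lower semi-continuity, $D\cap C=S$. Hence $S$ is a neighborhood of $0$ in $C$.

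ii) Let $D$ be a barrel for $K$, and let $\mu$ be the gauge of the barrel $D\cap\overline C$. Choose an open convex neighborhood $U$ of $0$ with $\mu\le\frac12$ on $C\cap U$. Then $\mu\le\frac12$ on $\overline C\cap U$. If some $x\in K\cap U$ had $\mu(x)>1$, then $x/\mu(x)$ would be a point of $\overline C\cap U$ of gauge $1$. So $K\cap U\subset D$.

iii) Let $g:C\to\mathbb R$ be closed and convex. For each barrel $D$ for $K$, the function $g+\mu_D$ is closed and convex with domain $C$. Both functions are continuous at $0$, hence so is $\mu_D|_C$. By ii), $K$ is barrelled. The set $\{g\le g(0)+1\}$ is a barrel for $K$ contained in $C$. Therefore $\overline K\cap U\subset C\subset K$ for some neighborhood $U$ of $0$, which gives the remaining assertions.

iv) We argue as in [4]. If $(y_n)$ is escaping, choose $x_n\in K$ with $x_n\to0$ and $y_n(x_n)>0$. The set
$$\{x\in X:y_n(x)\le y_n(x_n)/2\ \text{ for all }n\}$$
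is a barrel for $K$ and contains no $x_n$. $\square$

**Theorem 2.2.** *For a closed cone $K$ in a Fréchet space $X$, the following statements are equivalent:*

*i) $K$ is barrelled;*

*ii) $K$ has no escaping sequence;*

*iii) $K$ is $\omega$-polyhedral.*

*Proof of Theorem 2.2.* The implication i) $\Rightarrow$ ii) is Proposition 2.1 iv).

ii) $\Rightarrow$ iii) We need two lemmas. Both use the fact that an infinite subset of a metric space contains a sequence of points with pairwise disjoint neighborhoods.

**Lemma 2.3.** *Let $K$ be a cone with no escaping sequence. Let $(p_j)_{j\in J}$ be a finite or countable family in $K^+$ such that $\sum p_j$ converges pointwise to some $w\in X^*$. Put $Sx=(p_j(x))_{j\in J}$. Then the closure $Q$ of*
$$\{Sx:x\in K,\ w(x)=1\}$$
*in $\mathbb R^J$ is the convex hull of a finite set.*

*Proof of Lemma 2.3.* The set $Q\subset[0,1]^J$ is compact, convex and metrizable. By the Krein-Milman theorem, it suffices to show that it has finitely many extreme points.

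Otherwise, choose extreme points $e_n$ with pairwise disjoint neighborhoods. Choquet's lemma ([2, Proposition 25.13]) states that the open half-spaces containing an extreme point of a compact convex set cut out a neighborhood base of this point in the set. So there are continuous linear forms $\varphi_n$ on $\mathbb R^J$ and reals $\alpha_n$ such that the sets $\{u\in Q:\varphi_n(u)>\alpha_n\}$ are non-empty and pairwise disjoint. Set
$$y_n=\varphi_n\circ S-\alpha_nw .$$
By the definition of $Q$, each $y_n$ takes a positive value on $K$. Let $x\in K$. If $w(x)=0$, then $Sx=0$ and all the $y_n(x)$ vanish. If $w(x)>0$, then $y_n(x)>0$ for at most one $n$. Thus $(y_n)$ is escaping, a contradiction. $\square$

**Lemma 2.4.** *Let $K$ be a closed cone with no escaping sequence. Let $L$ be its lineality space, $q$ the quotient map, and $Y=\overline{K-K}/L$.*

*i) There is an isomorphism of $Y$ onto $\mathbb R^J$, with $J$ finite or equal to $\mathbb N$, which maps $q(K)$ into $\mathbb R^J_+$.*

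*ii) There is a finite (possibly empty) or infinite sequence $(g_n)\subset K\setminus L$ such that the $q(g_n)$ lie on distinct rays, each coordinate vanishes at all but finitely many $q(g_n)$, and*
$$q(K)=\Big\{\sum t_nq(g_n):t_n\ge0\Big\}.$$

*iii) Each of the sets $L$ and $L+\mathbb R_+g_n$ is the set of common zeros in $K$ of a sequence of elements of $K^+$.*

*Proof of Lemma 2.4.* The cone $q(K)$ is closed in the Fréchet space $Y$. An escaping sequence for it, composed with $q$ and extended to $X$ by the Hahn-Banach theorem, would be escaping for $K$. Forms as in iii) are lifted in the same way. We may therefore assume that $L=\{0\}$ and $X=Y=\overline{K-K}$. The case $K=\{0\}$ is trivial and is excluded.

Let $(\|\cdot\|_m)$ be an increasing sequence of seminorms defining the topology. Let $X_m^*$ be the space of linear forms dominated by a multiple of $\|\cdot\|_m$, so that $X^*=\bigcup X_m^*$.

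*Step 1: the span $Z_m$ of $K^+\cap X_m^*$ is finite-dimensional.*

If not, there are linearly independent $p_n\in K^+$ with $|p_n|\le2^{-n}\|\cdot\|_m$. By Lemma 2.3, the vectors $(p_n(x))_n$, $x\in K$, span a finite-dimensional space. So a non-trivial finite linear combination of the $p_n$ vanishes on $K$, and hence on $X$. This is a contradiction.

Consequently, the span of $K^+$ has a basis $(p_j)_{j\in J}\subset K^+$, where $J=\{1,\dots,d\}$ or $J=\mathbb N$. For $k\in\mathbb N$, put
$$w_k=\sum_{j\in J,\ j\le k}p_j,\qquad F_k=K\cap\ker w_k .$$
By (F2), at each non-zero point of $K$ some element of $K^+$ is positive, and hence so is some $p_j$. Therefore
$$kw_k(x)\to+\infty\qquad\forall x\in K\setminus\{0\}.\tag{2.1}$$

*Step 2: proof of i).*

Fix $m$. We claim that for some $k$, all elements of $X_m^*$ vanish on $F_k$. Otherwise, for every $k$ there is a form $z_k$ with $|z_k|\le\|\cdot\|_m$ which is positive at some point of $F_k$. The form $z_k-kw_k$ is positive at the same point. By (2.1), the sequence $(z_k-kw_k)_k$ is escaping. This proves the claim.

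Fix such a $k$, and choose $m'\ge m$ with $w_k\in X^*_{m'}$. Let $z\in X_m^*$. The sequence $(z-nw_k)_n$ vanishes on $F_k$ and tends to $-\infty$ at the other points of $K$. Since it is not escaping, $nw_k-z\in K^+$ for some $n$. Hence
$$z=nw_k-(nw_k-z)\in Z_{m'} .$$

So $X_m^*$ lies in the span of finitely many $p_j$. By the Hahn-Banach theorem, $\|\cdot\|_m$ vanishes on the common kernel of these $p_j$. It is thus dominated by a multiple of the sum of their absolute values. It follows that $x\mapsto(p_j(x))_j$ is a topological embedding of $X$ into $\mathbb R^J$. Its range is dense because the $p_j$ are independent, and closed because $X$ is complete. This proves i).

From now on, $X=\mathbb R^J$, the $p_j$ are the coordinates, and $K\subset\mathbb R_+^J$.

*Step 3: construction of generators.*

Let $\pi_k$ be the projection onto the coordinates $j\le k$, and let $K_k=\overline{\pi_k(K)}$. By Lemma 2.3, the cone $K_k$ is finitely generated. It contains no line, so it is generated by its extreme rays. The projection of $K_{k+1}$ is finitely generated, hence closed, and so it equals $K_k$. Since $K$ is closed,
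$$K=\{x:\pi_kx\in K_k\ \text{ for all }k\}.\tag{2.2}$$

Call $g\in K\setminus\{0\}$ a *generator* if $\mathbb R_+\pi_kg$ is an extreme ray of $K_k$ for all large $k$.

Let $v$ span an extreme ray of $K_k$. Write a preimage of $v$ in $K_{k+1}$ as a sum of vectors on extreme rays. All the summands project into $\mathbb R_+v$, and at least one has a non-zero projection. So $v$ is the projection of a vector spanning an extreme ray of $K_{k+1}$. Iterating and using (2.2), we obtain a generator $g$ with $\pi_kg=v$. The cone spanned by the generators therefore projects onto every $K_k$, and so it is dense in $K$.

Let $g$ be a generator. Faces of finitely generated cones are exposed. So for each large $k$ there is a linear form $u_k$ in the coordinates $j\le k$ such that
$$u_k\ge0\ \text{ on }K_k,\qquad K_k\cap\ker u_k=\mathbb R_+\pi_kg.\tag{2.3}$$
Regarded as elements of $K^+$, these forms have $\mathbb R_+g$ as their set of common zeros in $K$. The common zero set of the $p_j$ is $\{0\}$. Thus iii) holds as long as the $g_n$ are generators.

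*Step 4: for each $m$, only finitely many generators satisfy $w_m(g)=1$.*

Let $g$ be such a generator, and let $V$ be a neighborhood of $g$. Take $k\ge m$ so large that (2.3) is available and that $V\supset\pi_k^{-1}(W)$ for some open set $W$ containing $\pi_kg$. The form $w_m+u_k$ is positive on $K_k\setminus\{0\}$, so the sets
$$\{v\in K_k:w_m(v)=1,\ u_k(v)\le\varepsilon\}$$
are compact. They decrease to $\{\pi_kg\}$ as $\varepsilon\downarrow0$, so one of them lies in $W$. For this $\varepsilon>0$, the form $y=\varepsilon w_m-u_k$ satisfies $y(g)>0$ and
$$x\in K,\ y(x)>0\quad\Longrightarrow\quad w_m(x)>0\ \text{ and }\ x/w_m(x)\in V.\tag{2.4}$$

Suppose that there are infinitely many such generators. Apply this construction to a sequence of them with pairwise disjoint neighborhoods. By (2.4), at most one of the resulting forms is positive at any given point of $K$. They form an escaping sequence, a contradiction.

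*Step 5: proof of ii).*

By Step 4, the generators span at most countably many rays. Choose one generator $g_n$ on each. By Step 4 again, each coordinate vanishes at all but finitely many $g_n$. So $Tt=\sum t_ng_n$ defines a linear map which is continuous for the product topology. By Step 3, $\{Tt:t\ge0\}$ is a dense subset of $K$.

This subset is also closed. Suppose that $Tt^{(i)}\to x$ with $t^{(i)}\ge0$. Given $n$, choose $j$ with $p_j(g_n)>0$. Then
$$0\le t_n^{(i)}\le p_j(Tt^{(i)})/p_j(g_n),$$
so $(t_n^{(i)})_i$ is bounded. A diagonal subsequence of $(t^{(i)})$ converges to some $t\ge0$, and $x=Tt$. $\square$

We return to the proof of Theorem 2.2. Parts i) and ii) of Lemma 2.4 give ii) $\Rightarrow$ iii); a finite sequence $(g_n)$ is padded with zeros.

iii) $\Rightarrow$ i) Let $q(K)=T(\mathbb R_+^{\mathbb N})$, let $D$ be a barrel for $K$, and put $\mu=\mu_D$. We apply Baire's theorem twice. In the Fréchet space $L$, the closed convex absorbing set $D\cap L$ is a neighborhood of $0$. In the complete metric space $K$, one of the closed sets $K\cap MD$, $M\in\mathbb N$, has an interior point $a$. Hence there is a continuous seminorm $\|\cdot\|$ on $X$ such that
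$$\mu(\ell)\le\|\ell\|\quad\forall\ell\in L,\qquad\quad\mu(z)\le M\quad\forall z\in K\text{ with }\|z-a\|\le1.\tag{2.5}$$

Consider the cone
$$F=\Big\{x\in K:\inf_{\ell\in L}\|x-\ell\|=0\Big\}.$$
Let $x\in F$ and $t>0$. Choose $\ell\in L$ with $\|tx-\ell\|\le1$. Since $a+tx-\ell\in K$, relation (2.5) gives
$$\mu(a+tx)\le\mu(a+tx-\ell)+\mu(\ell)\le M+1+t\|x\| .$$
Divide by $t$ and let $t\to\infty$. By lower semi-continuity,
$$\mu(x)\le\|x\|\qquad\forall x\in F.\tag{2.6}$$

The quotient seminorm of $\|\cdot\|$, composed with $T$, is a continuous seminorm on $\mathbb R^{\mathbb N}$. It therefore depends on finitely many coordinates only. Lift to $K$ the images under $T$ of the corresponding unit vectors, and discard the lifts lying in $L\subset F$. This gives $g_1,\dots,g_r\in K\setminus L$ with
$$K=F+\operatorname{cone}\{g_1,\dots,g_r\}.$$

Let $p$ be as in (F2), and let $c\ge0$ bound the numbers $\|g_i\|+\mu(g_i)$. For $x=x'+\sum t_ig_i$ with $x'\in F$ and $t_i\ge0$, relation (2.6) yields
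$$\mu(x)\le\|x'\|+\sum t_i\mu(g_i)\le\|x\|+c\sum t_i\le\|x\|+c\,p(x).$$
Thus $D$ contains all points of $K$ close enough to $0$. $\square$

To treat domains which are not closed, we need two more lemmas.

**Lemma 2.5.** *Let $K$ be a cone, not necessarily closed, with no escaping sequence. Let $R$ be the set of common zeros in $\overline K$ of a sequence $(u_j)\subset K^+$. Then $K\cap R$ is dense in $R$.*

*Proof of Lemma 2.5.* Otherwise some $y\in X^*$ is non-positive on $K\cap R$ and positive at a point $z\in R$. Put
$$y_n=y-n(u_1+\dots+u_n).$$
Each $y_n$ is positive at $z\in\overline K$, and hence somewhere on $K$. The sequence is non-positive on $K\cap R$ and tends to $-\infty$ on $K\setminus R$. It is therefore escaping, a contradiction. $\square$

**Lemma 2.6.** *Let $C$ be a lower cs-closed set containing $0$, and let $L$ be a closed subspace of $X$. If $\operatorname{cone}(C\cap L)$ is barrelled and dense in $L$, then $C\cap L$ is a neighborhood of $0$ in $L$.*

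*Proof of Lemma 2.6.* Write $C=\Lambda(A)$, with $A$ cs-closed in a Fréchet space $E$ and $\Lambda:E\to X$ continuous and linear. After a translation we have $0\in A$. The set $A_0=A\cap\Lambda^{-1}(L)$ is cs-closed, and $\Lambda(A_0)=C\cap L$.

Let $(W_n)$ be a decreasing base of convex neighborhoods of $0$ in $E$. The closure of $2^{-n}\Lambda(A_0\cap W_n)$ is a barrel for $\operatorname{cone}(C\cap L)$. It therefore contains a neighborhood $O_n$ of $0$ in $L$. We may assume that the diameters of the $O_n$ tend to $0$.

Given $x\in O_1$, choose successively $a_n\in A_0\cap W_n$ such that
$$x-\sum_{i\le n}2^{-i}\Lambda a_i\in O_{n+1}.$$
Since $a_n\to0$, the series $\sum2^{-n}a_n$ converges. Its sum $a$ lies in $A_0$, and $x=\Lambda a\in C$. $\square$

**Proposition 2.7.** *Let $C\subset X$ be a lower cs-closed set containing $0$. Each of the following assumptions implies that $C$ is polyhedral at $0$:*

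*a) all Borel convex functions on $C$ are upper semi-continuous at $0$;*

*b) $X$ is a Banach space, and all lower semi-continuous convex functions on $C$ are upper semi-continuous at $0$.*

*Proof of Proposition 2.7.* In both cases, Proposition 2.1 shows that $K=\operatorname{cone}C$ is barrelled and has no escaping sequence. Then $\overline K$ has none either. Let $L$ and $(g_n)$ be given by Lemma 2.4 for $\overline K$, and put $R_n=L+\mathbb R_+g_n$. By Lemma 2.4 iii), the sets $C\cap L$ and $C\cap R_n$ are relatively closed faces of $C$.

By Lemma 2.5, the cone
$$K_0=K\cap L=\operatorname{cone}(C\cap L)$$
is dense in $L$, and $K$ meets each $R_n\setminus L$. We may thus choose the $g_n$ in $C$. If there are infinitely many, we may also arrange that $g_n\to0$.

We claim that the sequence $(g_n)$ is finite and that $K_0$ is barrelled.

In case a), define $f_n(\ell+tg_n)=t$ on $C\cap R_n$, where $\ell\in L$ and $t\ge0$, and put $f_n=0$ elsewhere on $C$. Each $f_n$ is Borel, and it is convex by (F1). The sets $R_n\setminus L$ are pairwise disjoint. So $f=\sum f_n$ is a finite Borel convex function with $f(0)=0$ and $f(g_n)=1$. Its upper semi-continuity at $0$ forces $(g_n)$ to be finite.

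Next, let $D$ be a barrel for $K_0$. The restriction of $\mu_D$ to $C\cap L$, extended by $0$, is Borel and convex on $C$. It is therefore upper semi-continuous at $0$. Proposition 2.1 ii), applied to $C\cap L$, shows that $K_0$ is barrelled.

In case b), the space $Y$ of Lemma 2.4 is normable. So $J$ is finite, and hence so is $(g_n)$. By (F2), there is $p\in K^+$ with $\overline K\cap\ker p=L$. Suppose that some barrel $D$ for $K_0$ misses a sequence $(x_n)\subset K_0$ tending to $0$. Choose $y_n\in X^*$ with $y_n\le1$ on $D$ and $y_n(x_n)>1$, and set
$$D'=\{x\in X:y_n(x)-n\|y_n\|p(x)\le1\ \text{ for all }n\}.$$
This set contains $D\cap L$, so its gauge is finite on $K_0$. For $x\in K\setminus K_0$ and large $n$,
$$y_n(x)-n\|y_n\|p(x)\le\|y_n\|\big(\|x\|-np(x)\big)\le0 ,$$
so the gauge is finite at $x$ too. Thus $D'$ is a barrel for $K$ containing no $x_n$, a contradiction. The claim is proved.

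By Lemma 2.6, $C\cap L$ is a neighborhood of $0$ in $L$. Moreover, $\overline K=L+\operatorname{cone}\{g_1,\dots,g_r\}$ with all $g_i\in C$. By (F2), $C$ is a neighborhood of $0$ in the polyhedral cone $\overline K$. $\square$

We can now assemble the main result.

**Theorem 2.8.** *Let $C$ be a convex subset of a Fréchet space $X$, and let $x_0\in C$.*

*i) If $C$ is the domain of some closed convex function, then all closed convex functions $f:C\to\mathbb R$ are continuous at $x_0$ if and only if $C$ is $\omega$-polyhedral at $x_0$.*

*ii) If $C$ is lower cs-closed, then all Borel convex functions $f:C\to\mathbb R$ are upper semi-continuous at $x_0$ if and only if $C$ is polyhedral at $x_0$. If $X$ is a Banach space, "Borel" may be replaced by "lower semi-continuous".*

*Proof of Theorem 2.8.* We may take $x_0=0$. Part i) follows from Proposition 2.1 and Theorem 2.2. Necessity in ii) is Proposition 2.7.

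For sufficiency in ii), let $C\cap U=K\cap U$, where $U$ is an open convex symmetric neighborhood of $0$ and $K$ is a polyhedral cone with lineality space $L$. Write $K=L+\operatorname{cone}\{g_1,\dots,g_r\}$ with $g_i\notin L$. Let $f$ be Borel and convex on $C$, and let $\varepsilon>0$. The set
$$A=\{x\in L\cap U:\max(f(x),f(-x))\le f(0)+\varepsilon\}$$
is Borel, convex, symmetric and absorbing in $L$. By Baire's theorem it is non-meager in $L$. By Pettis's theorem [9], the difference set of a non-meager Borel subset of a topological group is a neighborhood of the identity. So $A=\frac12(A-A)$ is a neighborhood of $0$ in $L$.

After shortening the $g_i$, we have $g_i\in C$ and $f(g_i)\le f(0)+\varepsilon$. By convexity and (F2), $f\le f(0)+\varepsilon$ on a neighborhood of $0$ in $C$. $\square$

Some restriction on $C$ is needed in ii). An infinite-dimensional Banach space is a countable union of proper subspaces, so one of these is non-meager, and hence dense. The last argument shows that Borel convex functions on this subspace are upper semi-continuous. Yet the subspace is not closed, so it is nowhere polyhedral.

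**Corollary 2.9.** *A Fréchet space $X$ is non-normable if and only if it contains a non-polyhedral closed cone $K$, with $K-K=X$, such that all lower semi-continuous convex functions $f:K\to\mathbb R$ are continuous at $0$.*

*Proof of Corollary 2.9.* Theorem 2.8 ii) excludes such a cone in a Banach space. If $X$ is not normable, Eidelheit's theorem [3] provides a continuous linear surjection $\Lambda:X\to\mathbb R^{\mathbb N}$. The cone $K=\Lambda^{-1}(\mathbb R_+^{\mathbb N})$ spans $X$ and has lineality space $\ker\Lambda$. By the open mapping theorem, $\Lambda$ identifies $X/\ker\Lambda$ with $\mathbb R^{\mathbb N}$. So $K$ is $\omega$-polyhedral and not polyhedral. We conclude by Theorem 2.2 and Proposition 2.1 i). $\square$

The two examples of the introduction are of this form. For the second, the surjectivity of $x\mapsto(x^{(k)}(0))_{k\ge0}$ is Borel's lemma on Taylor series.

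**Corollary 2.10.** *Let $C$ be the domain of a closed convex function in a Fréchet space. All closed convex functions $f:C\to\mathbb R$ are continuous on the whole of $C$ if and only if $C$ is polyhedral at each of its points.*

*Proof of Corollary 2.10.* By Theorem 2.8 i), it suffices to show that a set which is $\omega$-polyhedral at every point is polyhedral at every point. Suppose that $C$ agrees, on an open neighborhood $U$ of $0$, with a cone $K$ which is $\omega$-polyhedral but not polyhedral. In Lemma 2.4 we then have $J=\mathbb N$.

Choose $a\in K\cap U$ with $q(a)=\varepsilon\sum q(g_n)$ for some $\varepsilon>0$. The cone
$$\operatorname{cone}(C-a)=\operatorname{cone}(K-a)$$
contains $K$ and all the $-g_n$. Since $C$ is $\omega$-polyhedral at $a$, this cone is closed, and so it equals $\overline{K-K}$. For the same reason it agrees with $C-a$ near $0$. Hence $q(K)$ has an interior point in $Y$. This is impossible, as $\mathbb R_+^{\mathbb N}$ has empty interior in $\mathbb R^{\mathbb N}$. $\square$

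## 3. ONE CONVEX FUNCTION FOR ALL THE NON-POLYHEDRAL POINTS OF A EUCLIDEAN DOMAIN

The function constructed in [4] depends on the point $x_0$. For $F_\sigma$ domains this dependence can be removed.

**Theorem 3.1.** *Let $C$ be an $F_\sigma$ convex subset of $\mathbb R^d$. There is a Borel convex function $f:C\to\mathbb R$ which is unbounded above in every neighborhood of every point of $C$ at which $C$ is not polyhedral. In particular, $f$ is upper semi-continuous exactly at the polyhedral points of $C$.*

*Proof of Theorem 3.1.* Each $x\in C$ lies in the relative interior of a unique face $F(x)$ of $C$ ([10, Theorem 18.2]). Each face $F$ satisfies $F=C\cap\operatorname{aff}F$. From a countable base of open balls, select the balls $V$ for which $\{F(x):x\in C\cap V\}$ is infinite. List them as $V_1,V_2,\dots$, each one infinitely often. If there are none, put $h=0$ and go to the last two paragraphs of the proof.

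We choose faces $F_k$ inductively. Let $\mathcal I_k$ be the finite family of intersections of one or more of $F_1,\dots,F_{k-1}$. Unions of members of $\mathcal I_k$ have only finitely many affine hulls. So we can choose $F_k=F(x)$, with $x\in C\cap V_k$, whose affine hull is none of these.

The members of $\mathcal I_k$ contained in $F_k$ then span a proper, possibly empty, affine subspace of $\operatorname{aff}F_k$. Since $V_k$ meets the relative interior of $F_k$, some $x_k\in F_k\cap V_k$ lies outside this subspace. Let $\varphi_k$ be an affine function vanishing on the subspace, with $\varphi_k(x_k)=k$. Put $h_k=|\varphi_k|$ on $F_k$, and $h_k=0$ on $C\setminus F_k$. This function is Borel, and it is convex by (F1).

Suppose that $h_{k_1},\dots,h_{k_s}$ are all positive at a point $z$, where $k_1<\dots<k_s$. The faces
$$I_i=F_{k_1}\cap\dots\cap F_{k_i}$$
contain $z$. They decrease strictly, because $I_{i-1}\subset F_{k_i}$ would give $\varphi_{k_i}(z)=0$. Their dimensions decrease strictly as well, so $s\le d+1$. Thus $h=\sum h_k$ is a finite, non-negative Borel convex function. It is unbounded on $C\cap V$ for each selected ball $V$.

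Let $g$ be a closed convex function with domain $C$, and set $f=g+h$. Assume that $f$ is bounded above near $a\in C$. Since $h\ge0$ and $g$ is bounded below near $a$, both $g$ and $h$ are bounded above on $C\cap V$ for some basic ball $V$ containing $a$. As $g$ is closed, $\overline C\cap V\subset C$. As $h$ is bounded there, $V$ was not selected.

Let $Q\subset V$ be a closed cube centered at $a$. The set $C\cap Q$ is compact and convex. Let $x$ be one of its extreme points, and let $G$ be the face of $Q$ having $x$ in its relative interior. Then $F(x)\cap G=\{x\}$, since a segment joining another common point to $x$ could be prolonged beyond $x$ in both faces. Only finitely many pairs $(F(x),G)$ occur, so $C\cap Q$ is a polytope. Hence $C$ is polyhedral at $a$. The last assertion of the theorem now follows from the GKR theorem. $\square$

In general the function in Theorem 3.1 cannot be chosen closed. If $f$ is closed and convex on a compact disk, its restriction to the circle has a point of continuity, by Baire's theorem. Nearby points of the disk lie on short chords, so $f$ itself is continuous at that point.

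## REFERENCES

1. C. Amara, M. Ciligot-Travain, *Lower CS-closed sets and functions*, J. Math. Anal. Appl. **239** (1999), 371–389.
2. G. Choquet, *Lectures on analysis, Vol. II: Representation theory*, W. A. Benjamin, New York, 1969.
3. M. Eidelheit, *Zur Theorie der Systeme linearer Gleichungen*, Studia Math. **6** (1936), 139–148.
4. E. Ernst, *A converse of the Gale-Klee-Rockafellar theorem: continuity of convex functions at the boundary of their domains*, Proc. Amer. Math. Soc. **141** (2013), 3665–3672.
5. E. Ernst, *Continuity of convex functions at the boundary of their domains: an infinite dimensional Gale-Klee-Rockafellar theorem*, Proc. Amer. Math. Soc. **145** (2017), 4473–4483.
6. D. Gale, V. Klee, R. T. Rockafellar, *Convex functions on convex polytopes*, Proc. Amer. Math. Soc. **19** (1968), 867–873.
7. R. Howe, *Automatic continuity of concave functions*, Proc. Amer. Math. Soc. **103** (1988), 1196–1200.
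8. G. J. O. Jameson, *Convex series*, Proc. Cambridge Philos. Soc. **72** (1972), 37–47.
9. B. J. Pettis, *On continuity and openness of homomorphisms in topological groups*, Ann. of Math. (2) **52** (1950), 293–308.
10. R. T. Rockafellar, *Convex analysis*, Princeton University Press, 1970.
11. C. Zălinescu, *Convex analysis in general vector spaces*, World Scientific, 2002.
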